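# A short proof of the asymptotic normality of robust principal component directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Taskinen, Koch and Oja (2012): if a symmetric matrix estimator is asymptotically normal and its limit has distinct eigenvalues, then its eigenvectors and eigenvalues are asymptotically normal as well. The proof computes the row lengths of one matrix and applies the pigeonhole principle. It needs no continuity or differentiability of the spectral decomposition and no min-max characterisation of eigenvalues, and it yields an explicit remainder bound. Under an elliptical model, the same bound gives the influence functions and asymptotic variances of eigenvectors based on spatial signs. For signs centred at the spatial median, these applications assume a finite first inverse moment.

*Keywords:* Asymptotic normality, eigenvector, influence function, perturbation bound, spatial sign vector

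## 1. Introduction

Principal component analysis (PCA) can be protected against outliers by extracting the components from a robust scatter matrix. Two convenient choices are the spatial sign covariance matrix (Locantore et al., 1999; Marden, 1999) and its version for pairwise differences (Visuri et al., 2000). Taskinen, Koch and Oja (2012), hereafter TKO, compared the resulting eigenvectors, building on Croux and Haesbroeck (2000) and Croux et al. (2002). Their efficiency results all rest on their Theorem 3, which carries asymptotic normality from a matrix estimator over to its spectral decomposition.

The difficulty in that theorem is to show that the estimated eigenvectors are $\sqrt n$-consistent. After that, one only has to expand the eigenvector equation, as in Anderson (1963). TKO obtain consistency from the smoothness of the spectral decomposition, citing Theorem 13.5.1 of Anderson (1984). Smoothness is usually proved by the implicit function theorem or by contour integration; Greenbaum et al. (2020) present both routes. The most direct earlier argument that we know is Lemma 13 of Johnstone and Yang (2018), adapted from work of D. Paul. It locates the eigenvalues by Weyl's inequality and then estimates the eigenvectors using a reduced resolvent. The eigenvector bound of Yu et al. (2015) likewise starts from the Weyl or Wielandt–Hoffman inequality.

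In this paper we show that no such preliminary theorem is needed. If $\hat C=\hat P\hat\Lambda\hat P^T$ estimates a diagonal matrix $\Lambda$, then the squared length of row $k$ of $\hat C-\Lambda$ is
$$\sum_j \hat p_{kj}^2(\hat\lambda_j-\lambda_k)^2 .$$
This is a weighted average. When it is small, some $\hat\lambda_j$ is close to $\lambda_k$. If the $\lambda_k$ are distinct, counting shows that $j=k$, and the same average then forces $\hat p_{kk}^2$ to be close to one. One identity thus controls both the eigenvalues and the eigenvectors.

The ingredients are classical. The weighted average underlies the residual and gap bounds of numerical analysis (Parlett, 1998, Chapters 4 and 11; see also Davis and Kahan, 1970). Counting eigenvalues in disjoint regions is familiar from Gershgorin's theorem (Stewart and Sun, 1990). Our contribution is to arrange these ideas into a complete proof that uses no linear algebra beyond the spectral theorem.

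Section 2 contains the perturbation bound and the sign covariance matrices. Section 3 treats influence functions and limiting distributions, and Section 4 concludes. Theorems and corollaries are numbered as in TKO, and proofs are in the Appendix. **The main result, Theorem 3, depends only on Lemma 1.** The remaining statements recover the other theorems and the corollaries of TKO.

## 2. PCA based on sign covariance matrices

### 2.1. Notation

The dimension $p\ge2$ is fixed, and $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. In a spectral decomposition $\hat C=\hat P\hat\Lambda\hat P^T$ of an estimate of a diagonal matrix, we order the eigenvalues as $\hat\lambda_1\ge\dots\ge\hat\lambda_p$. We choose the signs of the columns of the orthogonal matrix $\hat P=(\hat p_{kj})$ so that $\hat p_{kk}\ge0$. These conventions are implicit in TKO.

For the applications, $F$ is an elliptical distribution with a density, centre $\boldsymbol\mu$ and scatter matrix $\Sigma=\Gamma\Lambda\Gamma^T$. Here $\Gamma=(\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_p)$ is orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1>\dots>\lambda_p>0$. If $\boldsymbol x\sim F$, then
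$$\boldsymbol z=\Gamma^T(\boldsymbol x-\boldsymbol\mu)=r\Lambda^{1/2}\boldsymbol u ,$$
where $\boldsymbol u$ is uniform on the unit sphere and independent of $r>0$. The distribution of $\boldsymbol z$ is denoted by $F_\Lambda$, and $\boldsymbol z_1,\boldsymbol z_2,\dots$ are independent draws from it. The $j$th eigenvector of a functional or estimate at $F$ is oriented to have a nonnegative inner product with $\boldsymbol\gamma_j$.

### 2.2. Perturbation of a spectral decomposition

The following lemma is deterministic.

**Lemma 1.** *Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ with $\delta=\min_k(\lambda_k-\lambda_{k+1})>0$. Let $\hat C=\hat P\hat\Lambda\hat P^T$ be symmetric and put $W=\hat C-\Lambda$. If $\|W\|<\delta/2$, then*
$$W=(\hat P\Lambda-\Lambda\hat P)+(\hat\Lambda-\Lambda)+R,\tag{1}$$
*where*
$$\|R\|\le\frac{6\|W\|^2}{\delta}\qquad\text{and}\qquad\sum_k(1-\hat p_{kk})\le\frac{4\|W\|^2}{\delta^2}.$$

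The $(k,j)$ entry of $\hat P\Lambda-\Lambda\hat P$ is $(\lambda_j-\lambda_k)\hat p_{kj}$. Read entry by entry, the lemma therefore gives, for $k\ne j$,
$$\hat p_{kj}=\frac{W_{kj}}{\lambda_j-\lambda_k}+O(\|W\|^2),\quad \hat p_{jj}=1+O(\|W\|^2),\quad \hat\lambda_j=\lambda_j+W_{jj}+O(\|W\|^2),\tag{2}$$
with constants depending only on $\delta$.

### 2.3. Spatial sign covariance matrices

Let $\boldsymbol S(\boldsymbol y)=\boldsymbol y/\|\boldsymbol y\|$, with $\boldsymbol S(\boldsymbol 0)=\boldsymbol 0$, and let $H(\boldsymbol y)=\boldsymbol S(\boldsymbol y)\boldsymbol S(\boldsymbol y)^T$. For independent $\boldsymbol y,\boldsymbol y'$ with distribution $G$, define
$$SCov(G)=E[H(\boldsymbol y-\boldsymbol t)],\qquad SSCov(G)=E[H(\boldsymbol y-\boldsymbol y')].$$
The centre $\boldsymbol t$ is either the known $\boldsymbol\mu$ or a spatial median of $G$, that is, a minimiser of $E[\|\boldsymbol y-\boldsymbol t\|-\|\boldsymbol y\|]$. Estimates are obtained by taking $G$ to be the empirical distribution $F_n$ of a random sample from $F$.

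**Theorem 1.** *Under the model of Section 2.1, $SCov(F)=SSCov(F)=\Gamma\Lambda_S\Gamma^T$, where $\Lambda_S$ is diagonal with entries*
$$\lambda_{S,j}=E\left[\frac{\lambda_ju_j^2}{\boldsymbol u^T\Lambda\boldsymbol u}\right].$$
*Moreover, $\lambda_{S,1}>\dots>\lambda_{S,p}$.*

The strict ordering, which lets us apply Lemma 1 to $\Lambda_S$, is also known; see Dürre et al. (2016).

To handle centring at the spatial median we use the condition
$$E\|\boldsymbol x-\boldsymbol\mu\|^{-1}<\infty.\tag{3}$$
It holds whenever the density is bounded near $\boldsymbol\mu$, and so for all normal and $t$ distributions. Write $F_\epsilon=(1-\epsilon)F+\epsilon\Delta_{\boldsymbol x}$, where $\Delta_{\boldsymbol x}$ is the point mass at a fixed $\boldsymbol x$.

**Lemma 2.** *Under the model of Section 2.1 and (3), replacing $\boldsymbol\mu$ by the spatial median changes $SCov(F_\epsilon)$ by $o(\epsilon)$ and $SCov(F_n)$ by $o_P(n^{-1/2})$.*

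Dürre et al. (2014) proved the sample statement, for general $\sqrt n$-consistent centres, assuming an inverse moment of order $3/2$.

## 3. Robustness and efficiency properties of eigenvectors

### 3.1. Influence functions

The influence function of a functional $T$ is $IF(\boldsymbol x;T,F)=\lim_{\epsilon\downarrow0}(T(F_\epsilon)-T(F))/\epsilon$. Let $\boldsymbol p_{S,j}$ and $\boldsymbol p_{SS,j}$ be the $j$th eigenvectors of $SCov$ and $SSCov$.

**Theorem 2.** *Assume the model of Section 2.1. If $SCov$ is centred at the spatial median, assume also (3) for the first formula. With $\boldsymbol z=\Gamma^T(\boldsymbol x-\boldsymbol\mu)$ and $0/0=0$,*
$$IF(\boldsymbol x;\boldsymbol p_{S,j},F)=\sum_{k\ne j}\frac{1}{\lambda_{S,j}-\lambda_{S,k}}\,\frac{z_kz_j}{\|\boldsymbol z\|^2}\,\boldsymbol\gamma_k,$$
$$IF(\boldsymbol x;\boldsymbol p_{SS,j},F)=\sum_{k\ne j}\frac{2}{\lambda_{S,j}-\lambda_{S,k}}\,E_{\boldsymbol z_2}\!\left[\frac{(z_k-z_{2k})(z_j-z_{2j})}{\|\boldsymbol z-\boldsymbol z_2\|^2}\right]\boldsymbol\gamma_k .$$

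**Remark 1.** TKO state no condition such as (3), but it cannot simply be omitted. If $P(r\le s)=1/\log(1/s)$ for all small $s$ and the spatial median is used, then the influence function of $\boldsymbol p_{S,j}$ is twice the expression above.

### 3.2. Asymptotic distributions

We come to the main theorem. The operator $vec$ stacks the columns of a matrix, and normal distributions may be singular.

**Theorem 3.** *Let $\Lambda$ be diagonal with $\lambda_1>\dots>\lambda_p$. Let $\hat C=\hat P\hat\Lambda\hat P^T$ be random symmetric matrices such that $\sqrt n(\hat C-\Lambda)$ converges in distribution to a centred normal matrix $Z$. Then $\sqrt n(\hat P-I_p)$ and $\sqrt n(\hat\Lambda-\Lambda)$ have a joint centred normal limit, given by*
$$\sqrt n\,\hat p_{kj}\xrightarrow{d}\frac{Z_{kj}}{\lambda_j-\lambda_k}\quad(k\ne j),\qquad \sqrt n(\hat p_{jj}-1)\xrightarrow{d}0,\qquad \sqrt n(\hat\lambda_j-\lambda_j)\xrightarrow{d}Z_{jj}.$$
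*Furthermore,*
$$\sqrt n\,vec(\hat C-\Lambda)=(\Lambda\otimes I_p-I_p\otimes\Lambda)\sqrt n\,vec(\hat P-I_p)+\sqrt n\,vec(\hat\Lambda-\Lambda)+O_P(n^{-1/2}).$$

This contains Theorem 3 of TKO, where $\hat C$ is also assumed positive definite and the remainder is $o_P(1)$. Their asymptotic variances (ASV) follow from it.

**Corollary 1.** *Under the assumptions of Theorem 2, $\sqrt n(\hat{\boldsymbol p}_{S,j}-\boldsymbol\gamma_j)$ and $\sqrt n(\hat{\boldsymbol p}_{SS,j}-\boldsymbol\gamma_j)$ have centred normal limits, with*
$$ASV(\hat{\boldsymbol p}_{S,j})=\sum_{k\ne j}\frac{1}{(\lambda_{S,j}-\lambda_{S,k})^2}\,E\left[\frac{\lambda_j\lambda_ku_j^2u_k^2}{(\boldsymbol u^T\Lambda\boldsymbol u)^2}\right]\boldsymbol\gamma_k\boldsymbol\gamma_k^T,$$
$$ASV(\hat{\boldsymbol p}_{SS,j})=\sum_{k\ne j}\frac{4}{(\lambda_{S,j}-\lambda_{S,k})^2}\,E\left[\left(E_{\boldsymbol z_2}\frac{(z_{1k}-z_{2k})(z_{1j}-z_{2j})}{\|\boldsymbol z_1-\boldsymbol z_2\|^2}\right)^{2}\right]\boldsymbol\gamma_k\boldsymbol\gamma_k^T .$$

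For affine equivariant shape estimators, put $\Lambda_\Sigma=\Lambda/\det(\Lambda)^{1/p}$. As in TKO, the limiting distribution of the matrix estimator is an input. See Tyler (1987) and Dümbgen (1998) for the estimators based on signs.

**Corollary 2.** *Under the model of Section 2.1, let $\hat V$ be an affine equivariant shape estimator. Suppose that at $F_\Lambda$ the matrix $\sqrt n(\hat V-\Lambda_\Sigma)$ has a centred normal limit with the same covariances as*
$$\Psi_V=\alpha_V(r)\,\Lambda_\Sigma^{1/2}(\boldsymbol u\boldsymbol u^T-I_p/p)\Lambda_\Sigma^{1/2},$$
*where $E[\alpha_V^2(r)]<\infty$. Then $\sqrt n(\hat{\boldsymbol p}_{V,j}-\boldsymbol\gamma_j)$ has a centred normal limit, with*
$$ASV(\hat{\boldsymbol p}_{V,j})=\frac{E[\alpha_V^2(r)]}{p(p+2)}\sum_{k\ne j}\frac{\lambda_j\lambda_k}{(\lambda_j-\lambda_k)^2}\,\boldsymbol\gamma_k\boldsymbol\gamma_k^T .$$

## 4. Conclusions

The limit theorem and the influence functions of TKO both follow from one elementary perturbation bound. The simplification comes from using the assumption that all population eigenvalues are distinct, which allows a counting argument to replace the usual perturbation theorems. The results of Johnstone and Yang (2018) and Yu et al. (2015) remain more general in one respect: they apply to an isolated eigenvalue even when the other eigenvalues are tied.

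## Appendix: proofs of the results

The first two proofs together form the complete proof of the main theorem.

**Proof of Lemma 1.** Let $w_k$ be the length of row $k$ of $W$. Since $W\hat P=\hat P\hat\Lambda-\Lambda\hat P$, and right multiplication by $\hat P$ preserves row lengths,
$$\sum_j\hat p_{kj}^2(\hat\lambda_j-\lambda_k)^2=w_k^2.\tag{4}$$
The weights $\hat p_{kj}^2$ sum to one, so some $\hat\lambda_j$ lies within $w_k<\delta/2$ of $\lambda_k$. Each of the $p$ disjoint intervals $(\lambda_k-\delta/2,\lambda_k+\delta/2)$ thus contains one of the $p$ ordered numbers $\hat\lambda_j$. Hence the $k$th interval contains $\hat\lambda_k$ and no other. It follows that $|\hat\lambda_k-\lambda_k|\le w_k$ and, by (4) again,
$$1-\hat p_{kk}\le1-\hat p_{kk}^2=\sum_{j\ne k}\hat p_{kj}^2\le 4w_k^2/\delta^2 .$$
Put $D=\hat\Lambda-\Lambda$ and $Q=\hat P-I_p$. Summing over $k$ gives $\|D\|\le\|W\|$ and
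$$\|Q\|^2=2\sum_k(1-\hat p_{kk})\le 8\|W\|^2/\delta^2 .$$
Finally, $W\hat P=\hat P\hat\Lambda-\Lambda\hat P$ is exactly (1) with $R=QD-WQ$, and $\|R\|\le2\|Q\|\|W\|\le6\|W\|^2/\delta$. ∎

**Proof of Theorem 3.** Here $\|W\|^2=O_P(n^{-1})$, so Lemma 1 applies with probability tending to one. By (2), $\sqrt n(\hat P-I_p,\hat\Lambda-\Lambda)$ is a fixed linear function of $\sqrt nW$ plus $O_P(n^{-1/2})$. Slutsky's theorem gives the stated joint limit. The expansion is (1) multiplied by $\sqrt n$, because
$$vec(\hat P\Lambda-\Lambda\hat P)=vec(Q\Lambda-\Lambda Q)=(\Lambda\otimes I_p-I_p\otimes\Lambda)\,vec(Q).\qquad∎$$

All remaining functionals are equivariant under shifts and orthogonal maps, so from now on we take $\boldsymbol\mu=\boldsymbol 0$ and $\Gamma=I_p$.

**Proof of Theorem 1.** By symmetry $E[\boldsymbol S(\boldsymbol z_1)]=\boldsymbol 0$, so the origin is a spatial median. It is the only one by (5) below. The vectors $\Lambda^{-1/2}\boldsymbol z_1$ and $\Lambda^{-1/2}(\boldsymbol z_1-\boldsymbol z_2)$ are rotation invariant and almost surely nonzero, so both have uniformly distributed directions. As $H$ depends only on direction, both matrices equal $E[H(\Lambda^{1/2}\boldsymbol u)]$. Changing the sign of one coordinate of $\boldsymbol u$ shows that this matrix is diagonal.

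For $j<k$, put $c=\sum_{l\ne j,k}\lambda_lu_l^2$. Interchanging $u_j$ and $u_k$ in the formula for $\lambda_{S,k}$ gives
$$\lambda_{S,k}=E\frac{\lambda_ku_j^2}{\lambda_ku_j^2+\lambda_ju_k^2+c}<E\frac{\lambda_ju_j^2}{\lambda_ju_j^2+\lambda_ku_k^2+c}=\lambda_{S,j},$$
since $a/(a+b)$ increases in $a>0$ and decreases in $b>0$. ∎

**Proof of Lemma 2.** We first bound a spatial median $\boldsymbol t$ of an arbitrary distribution $G$. Put
$$a=\|\boldsymbol y-\boldsymbol t\|,\qquad b=\boldsymbol S(\boldsymbol y)^T(\boldsymbol y-\boldsymbol t)=\|\boldsymbol y\|-\boldsymbol t^T\boldsymbol S(\boldsymbol y).$$
Then $|b|\le a\le(1+\|\boldsymbol y\|)(1+\|\boldsymbol t\|)$, and therefore
$$\boldsymbol t^T(I_p-H(\boldsymbol y))\boldsymbol t=a^2-b^2\le2(1+\|\boldsymbol y\|)(1+\|\boldsymbol t\|)(a-b).$$
Minimality of $\boldsymbol t$ gives $E_G[a-b]\le\boldsymbol t^TE_G[\boldsymbol S(\boldsymbol y)]$. Let $\beta(G)$ be the smallest eigenvalue of $E_G[(I_p-H(\boldsymbol y))/(1+\|\boldsymbol y\|)]$. Dividing by $1+\|\boldsymbol y\|$ and integrating, we get
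$$\beta(G)\,\frac{\|\boldsymbol t\|}{1+\|\boldsymbol t\|}\le2\,\|E_G[\boldsymbol S(\boldsymbol y)]\|.\tag{5}$$

We have $\beta(F)>0$, because $F$ gives no mass to lines. Also $\beta(F_\epsilon)\ge(1-\epsilon)\beta(F)$, and $\liminf\beta(F_n)>0$ almost surely by the law of large numbers. The right side of (5) is at most $2\epsilon$ for $F_\epsilon$ and is $O_P(n^{-1/2})$ for $F_n$. The spatial medians therefore satisfy $\boldsymbol t_\epsilon=O(\epsilon)$ and $\boldsymbol t_n=O_P(n^{-1/2})$. So far (3) has not been used.

Next, let $\boldsymbol y\ne\boldsymbol 0$ and let $\boldsymbol t$ be arbitrary. The identity
$$\|\boldsymbol y\|\{\boldsymbol S(\boldsymbol y-\boldsymbol t)-\boldsymbol S(\boldsymbol y)\}=(\|\boldsymbol y\|-\|\boldsymbol y-\boldsymbol t\|)\boldsymbol S(\boldsymbol y-\boldsymbol t)-\boldsymbol t$$
gives
$$\|H(\boldsymbol y-\boldsymbol t)-H(\boldsymbol y)\|\le2\|\boldsymbol S(\boldsymbol y-\boldsymbol t)-\boldsymbol S(\boldsymbol y)\|\le4\|\boldsymbol t\|/\|\boldsymbol y\|.\tag{6}$$
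The derivative $H'(\boldsymbol y)$ is thus bounded in operator norm by $4/\|\boldsymbol y\|$. It is odd in $\boldsymbol y$, so (3) gives $E_F[H']=0$. Define
$$\omega_\eta(\boldsymbol y)=\sup_{0<\|\boldsymbol t\|\le\eta}\frac{\|H(\boldsymbol y-\boldsymbol t)-H(\boldsymbol y)+H'(\boldsymbol y)\boldsymbol t\|}{\|\boldsymbol t\|}\le\frac8{\|\boldsymbol y\|}.$$
By dominated convergence, $E_F[\omega_\eta]\to0$ as $\eta\downarrow0$. For $\|\boldsymbol t\|\le\eta$ and $G=F$ or $G=F_n$,
$$\|E_G[H(\boldsymbol y-\boldsymbol t)-H(\boldsymbol y)]\|\le\|\boldsymbol t\|\left(\|E_G[H']\|+E_G[\omega_\eta]\right).$$

For $G=F_n$, the factor in parentheses converges almost surely to $E_F[\omega_\eta]$, which is arbitrarily small. Taking $\boldsymbol t=\boldsymbol t_n$ proves the sample statement.

For $G=F$ and $\boldsymbol t=\boldsymbol t_\epsilon$, the left side is $o(\epsilon)$. The point mass adds $\epsilon\{H(\boldsymbol x-\boldsymbol t_\epsilon)-H(\boldsymbol x)\}$. This is $o(\epsilon)$ by (6) if $\boldsymbol x\neq\boldsymbol 0$. If $\boldsymbol x=\boldsymbol 0$, then $\boldsymbol t_\epsilon=\boldsymbol 0$ by (5). ∎

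**Proof of Theorem 2.** Define
$$\Psi_S(\boldsymbol z)=H(\boldsymbol z)-\Lambda_S,\qquad\Psi_{SS}(\boldsymbol z)=2\{E[H(\boldsymbol z-\boldsymbol z_2)]-\Lambda_S\}.$$
Substituting $F_\epsilon$ into the definitions, and using Lemma 2 for the spatial median, gives
$$SCov(F_\epsilon)=\Lambda_S+\epsilon\Psi_S(\boldsymbol z)+o(\epsilon),\qquad SSCov(F_\epsilon)=\Lambda_S+\epsilon\Psi_{SS}(\boldsymbol z)+O(\epsilon^2).$$
Apply (2) with $\Lambda_S$ in place of $\Lambda$, divide by $\epsilon$ and let $\epsilon\downarrow0$. ∎

**Proof of Remark 1.** Let $s=\|\boldsymbol t\|\downarrow0$ and $L(s)=1/\log(1/s)$, and let $T$ stand for $\boldsymbol S$ or $H$. By (6), $T(\boldsymbol z_1-\boldsymbol t)$ equals $T(-\boldsymbol t)+O(r/s)$ when $r\le s$, and $T(\boldsymbol z_1)+O(s/r)$ when $r>s$. With $K=\log^2(1/s)$,
$$E[\min(r/s,s/r)]\le1/K+L(Ks)-L(s/K)=o(L(s)).$$
Since $T(\boldsymbol z_1)$ is independent of $r$, we obtain
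$$E[T(\boldsymbol z_1-\boldsymbol t)]=(1-L(s))E[T(\boldsymbol z_1)]+L(s)T(-\boldsymbol t)+o(L(s)).\tag{7}$$

Contaminate at $\boldsymbol z\ne\boldsymbol 0$; the case $\boldsymbol z=\boldsymbol 0$ is immediate from (5). By (5), $\boldsymbol t_\epsilon\to\boldsymbol 0$. For small $\epsilon$ the median is therefore not at the atom, and it solves
$$(1-\epsilon)E[\boldsymbol S(\boldsymbol z_1-\boldsymbol t_\epsilon)]+\epsilon\boldsymbol S(\boldsymbol z-\boldsymbol t_\epsilon)=\boldsymbol 0 .$$
In particular $\boldsymbol t_\epsilon\ne\boldsymbol 0$. Now (7) with $T=\boldsymbol S$ gives $L(\|\boldsymbol t_\epsilon\|)/\epsilon\to1$ and $\boldsymbol S(\boldsymbol t_\epsilon)\to\boldsymbol S(\boldsymbol z)$. With $T=H$ it then gives $SCov(F_\epsilon)=\Lambda_S+2\epsilon\Psi_S(\boldsymbol z)+o(\epsilon)$, and (2) applies. ∎

**Proof of Corollary 1.** For each of the two estimators, with the corresponding $\Psi$,
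$$\sqrt n(\hat C-\Lambda_S)=n^{-1/2}\sum_{i=1}^n\Psi(\boldsymbol z_i)+o_P(1).$$
For $SCov$ this is exact when the centre is known, and otherwise it follows from Lemma 2. The matrix $SSCov(F_n)$ is $(n-1)/n$ times a U-statistic, so for it we use Hoeffding's (1948) projection theorem. That theorem states that a U-statistic of order two, with a bounded symmetric kernel $h$ of mean $\theta$, equals
$$\theta+\frac2n\sum_{i=1}^n\{h_1(\boldsymbol z_i)-\theta\}+o_P(n^{-1/2}),\qquad h_1(\boldsymbol z)=E[h(\boldsymbol z,\boldsymbol z_2)].$$

The central limit theorem and Theorem 3 now give a centred normal limit for the $j$th eigenvector. Its covariance matrix is that of
$$\sum_{k\ne j}\frac{\Psi_{kj}(\boldsymbol z_1)}{\lambda_{S,j}-\lambda_{S,k}}\,\boldsymbol\gamma_k .$$
For distinct $j,k,l$, changing the sign of the $k$th coordinate preserves $F_\Lambda$, changes the sign of $\Psi_{kj}$ and leaves $\Psi_{lj}$ unchanged. The terms of the sum are thus centred and uncorrelated, and adding their covariance matrices gives the result. ∎

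**Proof of Corollary 2.** Apply Theorem 3 with $\Lambda_\Sigma$ in place of $\Lambda$. For $k\neq j$, the entries
$$(\Psi_V)_{kj}=\det(\Lambda)^{-1/p}\alpha_V(r)\sqrt{\lambda_j\lambda_k}\,u_ju_k$$
are centred and uncorrelated by the same sign change. The factor $\det(\Lambda)^{-1/p}$ cancels against the one in the eigenvalue gaps, and $E[u_j^2u_k^2]=1/\{p(p+2)\}$. ∎
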